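\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Conditions List}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\R}{\mathbb R}
\newcommand{\bT}{\widehat\beta_{\rm tr}}
\newcommand{\sh}{\widehat\sigma}

\begin{document}
\title{\Large\bf When Can Outliers Be Safely Retained?\\ Exact Thresholds under Mean and Variance Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask when an estimator that retains outliers can be uniformly better than trimming them. In a linear model, $m$ cases are flagged. Up to $k$ of them have arbitrary mean shifts, each of the others has its own unknown inflated variance, and the types are not observed. We give a necessary and sufficient condition for trimming to be inadmissible, for every design and every linear target. For a single coefficient on which all flagged cases have some influence, a better equivariant estimator exists if and only if $m\ge\max(3,k+2)$. Thus two variance-inflation outliers suffice, even when hidden among any number of mean-shift outliers. In contrast, redescending case-by-case weights never dominate trimming. We also determine when the gain can be large. For regular designs and a common inflated variance, the efficiency of an oracle that knows the types and the weights is compatible with never losing to trimming if and only if $k=o(\sqrt m)$. A non-vanishing share of the oracle's gain is available if and only if $k=O(\sqrt m)$. A closed-form Winsorized estimator attains both of these thresholds.
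\end{abstract}

\noindent{\it Keywords:} Admissibility; Mean-shift outliers; Oracle efficiency; Stein phenomenon; Variance-inflation outliers.

\section{Introduction}

Once some cases in a regression have been flagged as suspect, the simplest course is to delete them. The resulting fit is unbiased, and its risk does not depend on what went wrong with those cases. Any procedure that keeps them should be measured against this baseline.

The two classical contamination mechanisms suggest different actions. Under the \textit{mean-shift outlier model} (MSOM), likelihood methods delete an outlier. Under the \textit{variance-inflation outlier model} (VIOM), they keep it with a reduced weight (Cook et al.\ 1982; Thompson 1985). Insolia et al.\ (2021) let the two mechanisms co-occur without labels. They aim at a doubly robust oracle, which deletes MSOM outliers and gives VIOM outliers their optimal weights.

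With the true weights, this oracle improves on hard trimming. However, a VIOM outlier is an MSOM outlier whose shift was drawn at random, so the labels cannot in general be recovered. Moreover, each weight must be learned from one observation. We therefore ask whether any feasible estimator retains the flagged cases and is never worse than deleting all of them. Taking the flagged set as given, we obtain: (i) an exact, finite-sample criterion for the existence of such an estimator; (ii) a proof that redescending case-by-case weights never provide one; (iii) a closed-form estimator that improves on trimming for all linear targets at once; and (iv) sharp thresholds for how many MSOM outliers can be guarded against while keeping all, or some, of the oracle's gain.

Section~2 discusses earlier work, Section~3 states the results, and Section~4 describes their limits. All proofs are in the Supplementary Material.

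\section{Background}

Our question lies between two classical problems, one for each type of outlier.

\subsection{Auxiliary Data with Unknown Variance}

With VIOM outliers only, we have a common-mean problem. Brown and Cohen (1974) showed that a normal sample mean can be improved using a second sample with the same mean and one unknown variance, if that sample has at least three observations. They also showed that their estimator fails with two. Bhattacharya (1980) and Kubokawa (1987) enlarged the class of improvements. In these works every auxiliary observation is known to be unbiased, and variances are estimated from replicates. We assume neither.

\subsection{Auxiliary Data with Unknown Bias}

With MSOM outliers only, we are combining an unbiased estimator with a possibly biased one. Uniform improvement is then possible for targets of dimension at least three (Stein 1956; Green and Strawderman 1991; Chen et al.\ 2015), and impossible for a scalar target (see Oberst et al.\ 2022). Brown (1990) and Spiess (2017) improve a single coefficient by shrinking nuisance parameters, but their gains require averaging over a random design. Our design is fixed. Models in which an unknown subset of auxiliary studies is unbiased have recently been used to study confidence sets (\textit{Honest Confidence Balls with Auxiliary Data} 2026). We know of no admissibility criterion for an unlabeled mixture of biased and variance-inflated data.

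We use several established tools: the admissibility method of Blyth (1951) and Brown (1971), the integration-by-parts identity and order-statistic truncation of Stein (1981), the indistinguishable contaminations of Huber (1964), and the squared-cosine prior of Bickel (1981). The scale $\sqrt m$ is familiar from shrinking contamination neighborhoods (Rieder 1994), where it balances bias and standard error. Here we require in addition an exact risk inequality at every value of the shifts and variances.

\section{Our Proposal}

Let $X$ be a fixed $n\times p$ design with rows $x_i^T$, and let $\F$ be a fixed set of $m$ flagged cases. We observe
\[
y=X\beta+\xi+\epsilon,\qquad \epsilon\sim N(0,\sigma^2I_n),
\]
where $\xi$ is independent of $\epsilon$ and has independent entries with
\[
\xi_i=\phi_i\ \ (i\in S),\qquad
\xi_i\sim N\{0,\sigma^2(v_i-1)\}\ \ (i\in\F\setminus S),\qquad
\xi_i=0\ \ (i\notin\F).
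\]
The unknowns are $\beta$, $\sigma>0$, the MSOM set $S\subseteq\F$ with $|S|\le k$, the shifts $\phi_i\in\R$ and the inflations $v_i\ge1$. They range over a space $\Theta_k$, where $0\le k\le m$ is given. Since $v_i=1$ is allowed, $\F$ may contain clean cases.

Let $X_0$ and $X_\F$ contain the unflagged and flagged rows, and put $H_0=X_0^TX_0$ and $H=X_\F^TX_\F$. We assume that $H_0$ is invertible and that $\nu=n-m-p\ge1$. Least squares on the unflagged cases gives the trimmed estimator $\bT$ and the usual unbiased $\sh^2$. The prediction residuals are $r=y_\F-X_\F\bT$. The target is $L\beta$, where $L$ is $q\times p$ of rank $q$, and the risk of $\delta$ is $R(\delta)=E\|\delta-L\beta\|^2$. We call $\delta$ \textit{equivariant} if $\delta(y+Xb)=\delta(y)+Lb$ for all $b$.

\begin{definition}[Safe estimator]
An estimator $\delta$ is safe if $R(\delta)\le R(L\bT)$ at every point of $\Theta_k$.
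\end{definition}

\subsection{Admissibility of Hard Trimming}

Let $b_i=LH_0^{-1}x_i$ be the influence of case $i$ on the target, and let $\I=\{i\in\F:b_i\ne0\}$. Define
\[
d_{\rm eq}=\min_{S\subseteq\F,\,|S|\le k}\big[\,|\I\setminus S|+\dim\operatorname{span}\{b_i:i\in S\}\,\big],
\qquad d_{\rm all}=q+(|\I|-k)_+ .
\]

\begin{theorem}[Exact criterion]\label{t1}
For every design and target:
\begin{enumerate}
\item \textit{Equivariant estimators}: if $d_{\rm eq}\ge3$, some equivariant estimator has strictly smaller risk than $L\bT$ throughout $\Theta_k$. If $d_{\rm eq}\le2$, every safe equivariant estimator equals $L\bT$ almost everywhere, even when $\sigma$ is known.
\item \textit{All estimators}: the same statements hold without the equivariance requirement, with $d_{\rm all}$ in place of $d_{\rm eq}$.
\end{enumerate}
\end{theorem}

\noindent
Each influential VIOM outlier contributes one dimension, whereas MSOM outliers contribute only their rank. For $k=m$, part 2 is Stein's condition $q\ge3$. For $q=1$, evaluating the two formulas gives the following.

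\begin{corollary}[Single coefficient]
For a scalar target, trimming is inadmissible if and only if $|\I|\ge k+2$. It is dominated by an equivariant estimator if and only if $|\I|\ge\max(3,k+2)$.
\end{corollary}

\noindent
No majority of unbiased cases is needed. Also, two VIOM outliers alone permit no equivariant improvement, but adding a third case with a completely unknown shift creates one. For intuition, take a location model and the correction $g(r)=(r_1+r_2+r_3)/\|r\|^2$. By Stein's identity, its benefit is governed by
\[
\textstyle\sum_i\partial_ig(r)=3\|r\|^{-2}-2(r_1+r_2+r_3)^2\|r\|^{-4}.
\]
Averaging over the signs of \textit{any} two coordinates turns this into $\|r\|^{-2}>0$. Larger $k$ requires a different construction, given in Appendix~B.

The negative half of Theorem~\ref{t1} rules out a common form of down-weighting, however many outliers there are.

\begin{corollary}[Case-by-case weights]\label{c2}
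Give unflagged cases weight $1$, and case $i\in\F$ weight $w_i(r_i/\sh)\in[0,1]$, where $t\,w_i(t)\to0$ as $|t|\to\infty$. Suppose that for some $j\in\I$ the function $w_j$ is not almost everywhere zero. Then the weighted least squares (WLS) estimator of $L\beta$ is not safe, even for $k=0$.
\end{corollary}

\noindent
An example is $w_i(t)=1/\max(1,t^2-x_i^TH_0^{-1}x_i)$, obtained by adding each flagged case separately to the clean fit and maximizing the restricted likelihood. Weights estimated one case at a time are used in the implementation of Insolia et al.\ (2021).

\subsection{A Safe Down-Weighting Procedure}

Theorem~\ref{t1} says nothing about the size of the gain. To obtain a substantial gain, we restrict the design. Write $\preceq$ for the positive semidefinite order.

\begin{condition}[Regular design]\label{cond}
For a constant $c_0\in(0,1)$:
\begin{enumerate}
\item[A.] \underline{Information in the flagged cases}: $H\succeq c_0H_0$.
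\item[B.] \underline{Leverage}: $x_i^TH_0^{-1}x_i\le1/(c_0m)$ for all $i\in\F$.
\item[C.] \underline{Degrees of freedom}: $\nu\ge c_0m$.
\end{enumerate}
\end{condition}

\noindent
These conditions describe a fixed fraction of flagged cases in a bounded, well-conditioned design. Flagged leverage points can be discarded beforehand, because B involves only $X$.

For $z\in\R^m$, let $\tau(z)$ be the $\ell$-th largest of the $|z_i|$, and set
\[
\psi_i(z)=\sgn(z_i)\min\{|z_i|,\tau(z)\},\qquad
s^2(z)=\max\Big\{\frac{\|\psi(z)\|^2}{m},\ \Lambda_{\max}\Big(H^{-1}\sum_{i\in\F}\psi_i^2(z)x_ix_i^T\Big)\Big\},
\]
where $\Lambda_{\max}$ is the largest eigenvalue. Our estimator is
\begin{equation}\label{est}
\widehat\beta=\bT+\alpha\Big\{H+\frac{s^2(r)}{\sh^2}H_0\Big\}^{-1}X_\F^T\psi(r),
\qquad \alpha=\Big(1+\frac{k^2}{c_0^2\ell}\Big)^{-1}.
\end{equation}
It Winsorizes the $\ell$ largest residuals, estimates one pooled weight, and never classifies a case. Let $\Sigma(v)=\sigma^2(H_0+H/v)^{-1}$, so that $\Sigma(\infty)$ is the covariance of $\bT$.

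\begin{theorem}[Finite-sample safety]\label{t2}
Under Conditions List~\ref{cond}, there are positive $c_1,C,m_0$, depending only on $c_0$, with the following property. Let $m\ge m_0$, $k\le c_1m$ and $\ell=\lceil\min\{(k+1)\sqrt m,\,c_1m\}\rceil$. Then, throughout $\Theta_k$,
\begin{equation}\label{oi}
E(\widehat\beta-\beta)(\widehat\beta-\beta)^T\preceq\Sigma(\infty)-\alpha(1-\eta)\,E\{\Sigma(\infty)-\Sigma(\bar v)\},
\end{equation}
where $\bar v=s^2(y_\F-X_\F\beta)/\sigma^2$ and $\eta=C\{\ell/m+(\alpha m)^{-1/2}\}\le1/2$. In particular, $L\widehat\beta$ has strictly smaller risk than $L\bT$ for every $L$.
\end{theorem}

\subsection{Oracle Efficiency}

Fix $v>1$ and take a scalar target. The \textit{reference point} has $\beta=0$, $\sigma=1$, no mean shifts and all $v_i=v$. There the doubly robust oracle $\delta_O$ is WLS with weights $1/v$ on $\F$. The largest share of its gain that can be obtained safely is
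\[
G=\sup_\delta\frac{R(L\bT)-R(\delta)}{R(L\bT)-R(\delta_O)} .
\]
Here risks are evaluated at the reference point, and $\delta$ ranges over the equivariant estimators that are safe on all of $\Theta_k$.

\begin{theorem}[Safe oracle property]\label{t3}
Let $m\to\infty$ under Conditions List~\ref{cond}, with $c_0$ and $v$ fixed. Then:
\begin{enumerate}
\item \textit{Full gain}: $G\to1$ if and only if $k/\sqrt m\to0$.
\item \textit{No gain}: $G\to0$ if and only if $k/\sqrt m\to\infty$.
\item \textit{Attainment}: if $k/\sqrt m\to0$ and $v_i=v$ on $\F\setminus S$, the estimator of Theorem~\ref{t2} satisfies $E(\widehat\beta-\beta)(\widehat\beta-\beta)^T\preceq\{1+o(1)\}\Sigma(v)$, uniformly in $S$ and in the shifts.
\end{enumerate}
\end{theorem}

\noindent
An oracle that deletes $S$ and knows $v$ has covariance at least $\Sigma(v)$. Hence part 3 matches the oracle also when mean shifts of arbitrary size are present, while \eqref{oi} protects against every pattern of unequal variances.

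\section{Final Remarks}

For a single coefficient and many influential flagged cases, safe retention has three thresholds. Oracle efficiency requires $k=o(\sqrt m)$, a first-order gain requires $k=O(\sqrt m)$, and a strict gain persists exactly up to $k=m-2$.

The flagged set and the features are fixed in our analysis, so the guarantees do not cover their selection from the same responses. The construction behind Theorem~\ref{t1} has very large constants and is meant only to establish existence. For $\sqrt m\le k\le c_1m$, our proofs place $G$ between constant multiples of $m/k^2$ and $(\sqrt m/k)^{1/2}$; we have not determined its exact order there. Finally, under unequal variances \eqref{est} is safe, but we do not claim that it is efficient.

\bigskip
\begin{center}{\Large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section*{Appendix A: Theoretical Results}
\renewcommand{\theequation}{A.\arabic{equation}}
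\setcounter{equation}{0}

We take $\sigma=1$. This loses nothing, since the estimators we construct are scale equivariant and the impossibility arguments need only one value of $\sigma$. Put $e=\bT-\beta$. The residual vector $\widetilde e$ of the clean fit, which determines $\sh$, is independent of $(\bT,y_\F)$.

\begin{proof}[Proof of Theorem~\ref{t1}]
\textit{Step 1: a common form for both parts.} An equivariant estimator can be written as $L\bT+g(r,\widetilde e)$. Restricting $\xi$ to $\F$, we have $r=\xi+\zeta$ with $\zeta=\epsilon_\F-X_\F e$. The pair $(\zeta,Le)$ is centered Gaussian and independent of $\xi$. The covariance $\Omega$ of $\zeta$ is nonsingular, and $\operatorname{cov}(\zeta,Le)=-B$, where $B$ has rows $b_i^T$. If $\varphi_\Omega$ is the density of $\zeta$, then
\begin{equation}\label{cm}
E(Le\mid\zeta)=B^T\nabla\log\varphi_\Omega(\zeta).
\end{equation}
The excess risk over trimming is $\Delta=E\{\|g\|^2+2g^TLe\}$.

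For part 2, append $-\bT$ to $r$, $-\beta$ to $\xi$, $-e$ to $\zeta$, and the rows of $H_0^{-1}L^T$ to $B$. The statements above remain true, and now \textit{every} estimator has the form $L\bT+g(r,\widetilde e)$. The new coordinates have arbitrary means, so we include them in every allowed $S$. Their rows span $\R^q$.

In either part, let $\I$ index the nonzero rows of $B$, let $U$ be the column space of $B$, and set
\[
W_S=\R^{\I\setminus S}\oplus\{z_S:z\in U\}\supseteq U,
\]
where $z_S$ is $z$ with its entries outside $S$ set to zero. Then $d=\min_S\dim W_S$ equals $d_{\rm eq}$ in part 1 and $d_{\rm all}$ in part 2.

\textit{Step 2: no improvement when $d\le2$.} Suppose that $\Delta\le0$ throughout $\Theta_k$; in particular $E\|g\|^2$ is bounded there. If $d=0$, then $B=0$ and $\Delta=E\|g\|^2$, so $g=0$. Otherwise take $W=W_S$ of dimension $d$. For $a,t\in(0,1)$, consider the integrable function
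\[
\pi(z)=(1+\|z\|^2)^{-a}\exp(-t\|z\|^2),\qquad z\in W.
\]
Since $(1+u)^{-a}=\Gamma(a)^{-1}\int_0^\infty x^{a-1}e^{-x(1+u)}dx$, it is a mixture, with finite total mass, of centered isotropic Gaussians on $W$. Under each of these, the coordinates in $\I\setminus S$ are independent centered Gaussians, independent of those in $S$. Conditioning on the latter gives a point of $\Theta_k$. Thus $\Delta$ has a nonpositive integral when $\xi$ is drawn from $\pi$. With $\bar\pi(r)=\int_W\varphi_\Omega(r-z)\pi(z)dz$, equation \eqref{cm} gives
\[
\int E_{\widetilde e}\{\|g\|^2+2g^TB^T\nabla\log\bar\pi\}\,\bar\pi\,dr\le0 .
\]
Because $U\subseteq W$, we have $B^T\nabla\bar\pi=\varphi_\Omega*(B^T\nabla\pi)$. Two applications of Cauchy--Schwarz yield
\begin{align*}
\int E_{\widetilde e}\|g\|^2\,\bar\pi\,dr
&\le4\int\frac{\|B^T\nabla\bar\pi\|^2}{\bar\pi}\le4\|B\|^2\int_W\frac{\|\nabla\pi\|^2}{\pi}\\
&\le32\|B\|^2\Big\{a^2\!\int_W(1+\|z\|^2)^{-1-a}dz+t^2\!\int_W\|z\|^{2-2a}e^{-t\|z\|^2}dz\Big\}.
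\end{align*}
For $d\le2$ this is $O(a)+O(t^{1+a-d/2})$. Let $t\to0$ and then $a\to0$. Since $\pi(z)\ge e^{-2\|z\|^2}$, all the functions $\bar\pi$ exceed one fixed positive function. Hence $g=0$ almost everywhere.

\textit{Step 3: improvement when $d\ge3$.} Discard the coordinates outside $\I$. Take $N_a$, $f_a$, $\kappa$ and $C_1$ from Lemma~\ref{lem} in Appendix~B. The function $N_a^{1/2}$ is $1$-Lipschitz and at least $a$. So, on the segment from $\xi$ to $r$, $N_a$ is within a factor $(1+\|\zeta\|/a)^2$ of $N_a(\xi)$, and
\[
|\dv f_a(r)-\dv f_a(\xi)|\le C_1\frac{\|\zeta\|}{a}\Big(1+\frac{\|\zeta\|}{a}\Big)^3\frac1{N_a(\xi)} .
\]
As $\zeta$ is independent of $\xi$ and has a fixed law, there is an $a_0$ such that, throughout $\Theta_k$,
\begin{equation}\label{pos}
E\dv f_a(r)\ge\tfrac\kappa2E\{1/N_a(\xi)\}\ge\tfrac\kappa4E\{1/N_a(r)\}\qquad(a\ge a_0).
\end{equation}
Choose $t_0>0$ with $P(\sh<t_0)\le\min\{1/2,\kappa/(16C_1)\}$. For a constant $c>0$, put
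\[
g=c\,\sh^2B^+f_{\hat a}(r),\qquad\hat a=a_0\sh/t_0,
\]
where $B^+$ is the Moore--Penrose inverse. Then $Bg=c\,\sh^2f_{\hat a}(r)$. Conditionally on $\sh$, this field is bounded and Lipschitz, so \eqref{cm} and integration by parts give
\[
\Delta=c^2E\{\sh^4\|B^+f_{\hat a}(r)\|^2\}-2c\,E\{\sh^2\dv f_{\hat a}(r)\}.
\]
Let $\Psi(t)=E\{t^2/N_{a_0t/t_0}(r)\}>0$. This function is nondecreasing, and $\Psi(t)/t^2$ is nonincreasing. Use \eqref{pos} on $\{\sh\ge t_0\}$ and $|\dv f_a|\le C_1/N_a$ on its complement. We obtain
\[
E\{\sh^2\dv f_{\hat a}(r)\}\ge(\kappa/8-\kappa/16)\Psi(t_0).
\]
Also,
\[
E\{\sh^4\|B^+f_{\hat a}(r)\|^2\}\le C_1\|B^+\|^2E\{\sh^2\max(1,\sh^2/t_0^2)\}\,\Psi(t_0).
\]
Hence $\Delta<0$ throughout $\Theta_k$ for a small $c$ that does not depend on the parameters.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c2}]
The estimator is $L\bT+L(H_0+\sum_iw_ix_ix_i^T)^{-1}\sum_iw_ir_ix_i$. Write the flagged errors as $\sqrt{v_i}Z_i$ with fixed standard normal $Z_i$, and let $v_i\to\infty$ for all $i\ne j$. The estimator converges almost surely to
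\[
L\bT+\frac{w_jr_j}{1+w_jx_j^TH_0^{-1}x_j}\,b_j .
\]
This limit is equivariant and differs from $L\bT$ with positive probability. By Theorem~\ref{t1} with one flagged case, its risk exceeds that of trimming for some $v_j$. By Fatou's lemma, so does the risk of the original estimator when the other $v_i$ are large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
Reparametrize so that $H_0=I_p$. Then $e\sim N(0,I_p)$, $H\succeq c_0I_p$, $\tr H\le1/c_0$, $p\le c_0^{-2}$ and $\|x_i\|^2\le1/(c_0m)$. Let $u=y_\F-X_\F\beta$, so that $r=u-X_\F e$ and $u,e,\sh$ are independent. Put
\[
s_0=s(u),\quad h=\frac1{1+s_0^2},\quad T=X_\F^T\psi(u),\quad A=1+\sqrt h\,\|T\|,\quad M(s)=\Big(H+\frac{s^2}{\sh^2}I_p\Big)^{-1},
\]
and $M_0=M(s_0)$. Below, $C$ denotes constants depending only on $c_0$, and $Y$ denotes quantities of the form $C(1+\|e\|+\sh+1/\sh)^C$. Each $Y$ is independent of $u$, and $EY^2\le C$ for large $m$. Steps 1--3 hold for every $1\le\ell\le m$.

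\textit{Step 1: a deterministic expansion.} The maps $\tau$ and $\psi_i=\operatorname{median}(-\tau,z_i,\tau)$ are $1$-Lipschitz for the maximum norm. So is $s$, because $s^2$ is a supremum of weighted averages of the $\psi_i^2$. The vector $\psi(z)-z$ has fewer than $\ell$ nonzero entries. Thus $\psi(r)-\psi(u)+X_\F e$ has at most $2\ell$ nonzero entries, each of size at most $2\|X_\F e\|_\infty$. It follows that
\[
\|X_\F^T\psi(r)-(T-He)\|\le C\|e\|\ell/m,\qquad|s(r)-s_0|\le C\|e\|/\sqrt m .
\]
Next, $\|M(s)\|\le Y/(1+s^2)$ and $\|M'(s)\|\le Y(1+s^2)^{-3/2}$. Hence $\|M(s(r))-M_0\|\le Yh^{3/2}/\sqrt m$. Therefore $\widehat\beta-\beta=D+\alpha Q$, where
\begin{equation}\label{exp}
D=e+\alpha M_0(T-He),\qquad\|D\|\le Y(1+\alpha A),\qquad\|Q\|\le Yh\Big(\frac A{\sqrt m}+\frac\ell m\Big).
\end{equation}

\textit{Step 2: averaging over signs.} Let $E_\pm$ average over the signs of $u_i$, $i\notin S$. These are independent and uniform given all the $|u_i|$ and $u_S$, and they do not affect $s_0$ or $h$. Let $T_S=\sum_{i\in S}\psi_i(u)x_i$. Since $\ell\tau^2(u)\le\|\psi(u)\|^2\le ms_0^2$, we have $\|T_S\|^2\le k^2s_0^2/(c_0\ell)$. Consequently
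\begin{equation}\label{sg}
E_\pm TT^T=\sum_{i\in\F\setminus S}\psi_i^2(u)x_ix_i^T+T_ST_S^T\preceq\frac{s_0^2}{\alpha}H,\qquad E_\pm A^2\le\frac C\alpha .
\end{equation}

\textit{Step 3: the risk.} Fix a unit vector $\lambda$. Average first over $e$ and then over the signs. By \eqref{sg} and $\alpha^2\le\alpha$,
\[
E(\lambda^TD)^2\le1+\alpha E\,\Phi(M_0),\qquad\Phi(M)=\lambda^T\{-2MH+M^2H(H+s_0^2I_p)\}\lambda .
\]
For $M_*=(H+s_0^2I_p)^{-1}$ we have $\Phi(M_*)=-\lambda^TM_*H\lambda$. Moreover,
\[
\|M_0-M_*\|\le\|M_0\|\,\|M_*\|\,s_0^2\,|1-\sh^{-2}|\le Yh|\sh^2-1|,
\]
and so $|\Phi(M_0)-\Phi(M_*)|\le Yh|\sh^2-1|$. By condition C, this has mean at most $Cm^{-1/2}Eh$. From \eqref{exp} and \eqref{sg},
\[
E\{2\alpha\|D\|\|Q\|+\alpha^2\|Q\|^2\}\le C\alpha\{\ell/m+(\alpha m)^{-1/2}\}\,Eh .
\]
Finally, $\lambda^TM_*H\lambda\ge c_0h$, so all error terms can be absorbed into the main one:
\[
E\{\lambda^T(\widehat\beta-\beta)\}^2\le1-\alpha(1-\eta)E(\lambda^TM_*H\lambda).
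\]
Since $M_*H=\Sigma(\infty)-\Sigma(\bar v)$, this is \eqref{oi}.

For the stated $\ell$ and $k$, we have $\ell/m\le c_1+1/m$ and $(\alpha m)^{-1}\le1/m+c_0^{-2}\max(m^{-1/2},c_1)$. Thus $\eta\le1/2$ when $c_1$ is small and $m_0$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
Keep the notation above, and scale the target so that $L=\lambda^T$ with $\|\lambda\|=1$. Constants $c,C>0$ may now depend on $v$. Trimming has risk $1$, and the denominator of $G$ is $\lambda^TH(H+vI_p)^{-1}\lambda\in[c,1]$.

\textit{Step 1: attainment.} Suppose that $v_i=v$ on $\F\setminus S$. Chebyshev's inequality gives
\[
\sum_{i\in\F\setminus S}u_i^2x_ix_i^T\preceq\{v+o_P(1)\}H,\qquad\frac1m\sum_{i\in\F\setminus S}u_i^2\le v+o_P(1).
\]
Hence $\bar v\le v+o_P(1)+C|S|\tau^2(u)/m$. At the reference point $S$ is empty, so \eqref{oi} and bounded convergence give $G\ge\alpha(1-\eta)\{1-o(1)\}$ for $k\le c_1m$. Here $\alpha\ge c\min(1,m/k^2)$. Thus $G$ stays away from zero along any subsequence with $k=O(\sqrt m)$.

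If $k=o(\sqrt m)$, then $\alpha\to1$ and $\eta\to0$, so $\liminf G\ge1$. Moreover, $(\ell-k)\tau^2(u)\le\sum_{i\in\F\setminus S}u_i^2=O_P(m)$ and $k/\ell\to0$. So $\bar v\le v+o_P(1)$ uniformly in $S$ and the shifts, and \eqref{oi} gives part 3.

\textit{Step 2: full gain requires $k=o(\sqrt m)$.} For equivariant $\delta$, the difference $\delta-\delta_O$ is a function of the WLS residuals. At the reference point it is therefore independent of $\delta_O$, and
\[
R(\delta)=R(\delta_O)+E(\delta-\delta_O)^2 .
\]
In particular $G\le1$. Suppose that $G\to1$ along a subsequence with $k\ge\kappa\sqrt m$, $\kappa>0$. Then some safe estimators satisfy $\delta-\delta_O\to0$ in probability at the reference point.

The coefficient of $y_i$, $i\in\F$, in $\delta_O$ is $a_i=x_i^T(H+vI_p)^{-1}\lambda$. We have $\sum a_i^2\ge c$ and $\max|a_i|\le C/\sqrt m$, so $\sum|a_i|\ge c_2\sqrt m$ for some $c_2>0$. Fix $t>0$. Modify the reference law by adding $t\sgn(a_i)$ to each flagged $y_i$ independently with probability $\varepsilon=\kappa/(2\sqrt m)$. The likelihood ratio has second moment at most
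\[
\{1+\varepsilon^2(e^{t^2/v}-1)\}^m=O(1).
\]
So $\delta-\delta_O\to0$ in probability under the modified law too. The modification adds to the centered Gaussian $\delta_O$ a term with mean at least $c_2\kappa t/2$ and variance $o(1)$. Thus $\delta\ge c_2\kappa t/4$ with probability at least $1/2-o(1)$, while the target is $0$.

The event $\mathcal E$ that at most $k$ cases are modified has probability tending to one. On $\mathcal E$, conditioning on the modified set and on its $\xi_i$ gives a point of $\Theta_k$. Safety therefore implies $E(\delta^2;\mathcal E)\le1$, a contradiction for large $t$.

\textit{Step 3: no gain when $k/\sqrt m\to\infty$.} Put $\omega=v-1$ and $K=k(c_0\omega/m)^{1/2}/4$. We may assume $K\ge1$. For $|t|\le K$, let $P_t$ be the law with $\beta=t\lambda$ and independent $\xi_i\sim N(\mu_i,\omega)$ on $\F$, where $\mu_i=-tx_i^T\lambda$. The flagged responses are independent $N(0,v)$ under every $P_t$. Hence $Z=\lambda^T\bT\sim N(t,1)$ is sufficient for this family, and $P_0$ is the reference law.

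Let $\varepsilon_i=|\mu_i|/\sqrt\omega\le k/(4m)$. The density ratio of $N\{0,(1-\varepsilon_i)\omega\}$ to $N(\mu_i,\omega)$ has maximum $(1-\varepsilon_i)^{-1/2}e^{\varepsilon_i/2}\le(1-2\varepsilon_i)^{-1}$. So, for some probability measure $Q_i$,
\[
N(\mu_i,\omega)=(1-2\varepsilon_i)\,N\{0,(1-\varepsilon_i)\omega\}+2\varepsilon_iQ_i .
\]
Regard the draws from $Q_i$ as mean shifts. Their expected number is at most $k/2$. By Chernoff's bound, $P_t$ is a mixture of laws in $\Theta_k$, apart from a component of mass at most $e^{-k/6}$.

Take a safe $\delta$, clip it to $[-K,K]$, and write its conditional expectation given $Z$ as $Z+g(Z)$. Neither operation increases the risk. Since $K\le Ck$, the risk of $Z+g(Z)$ under each $P_t$ is at most $1+4K^2e^{-k/6}\le1+C/K^2$.

Give $t$ the prior density $K^{-1}\cos^2\{\pi t/(2K)\}$ on $[-K,K]$, whose Fisher information is $\pi^2/K^2$. Let $f$ be the marginal density of $Z$. As in the proof of Theorem~\ref{t1},
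\[
\int(g^2+2gf'/f)f\le C/K^2,\qquad\int(f')^2/f\le\pi^2/K^2 ,
\]
and so $\int g^2f\le C/K^2$. With $\varphi$ the standard normal density, symmetry of the prior gives $f(z)=\varphi(z)E\{e^{-t^2/2}\cosh(tz)\}\ge c\varphi(z)/K$. Hence $Eg^2(Z)\le C/K$ under $P_0$. At the reference point, therefore,
\[
R(\delta)\ge E\{Z+g(Z)\}^2\ge1-CK^{-1/2}.
\]
This gives $G\le C(\sqrt m/k)^{1/2}$. Since $G\ge0$, parts 1 and 2 follow from Steps 1--3.
\end{proof}

\section*{Appendix B: Technical Details}

We use the notation of Step 1 in the proof of Theorem~\ref{t1}, restricted to the coordinates in $\I$. Let $N_a(z)=a^2+\|z\|^2$. The point of the next lemma is that one field works for every allowed $S$.

\begin{lemma}[A label-free vector field]\label{lem}
If $d\ge3$, there are constants $\kappa,C_1>0$ and Lipschitz maps $f_a:\R^\I\to U$, $a>0$, homogeneous of degree $-1$ in $(a,z)$, such that:
\begin{enumerate}
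\item $\|f_a\|^2\le C_1/N_a$, $|\dv f_a|\le C_1/N_a$, and $\dv f_a$ has local Lipschitz constant at most $C_1N_a^{-3/2}$;
\item $E\dv f_a(\xi)\ge\kappa\,E\{1/N_a(\xi)\}$ for all $a>0$, throughout $\Theta_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each construction below, $f_a$ and $\dv f_a$ are homogeneous in $(a,z)$ and Lipschitz on the unit sphere. This gives part 1. For part 2, write $N=N_a(z)$ and let $P$ be the orthogonal projection onto $U$, with columns $P_i$. Every $P_{ii}$ is positive, since $B$ has no zero row.

\textit{Case $\dim U\ge3$.} Stein's field $f_a=Pz/N$ satisfies $\dv f_a\ge1/N$.

\textit{Case $\dim U=2$.} For each allowed $S$ there is a $j\notin S$ with $P_{jj}<1$. Otherwise $\R^{\I\setminus S}\subseteq U$, which would force $W_S=U$. Put $\bar z=z/\sqrt N$, $J=2|\I|+1$ and $K=J/\min_iP_{ii}$, and define
\[
f^{(0)}=\frac{Pz}{N},\qquad f^{(1)}=\frac1{\sqrt N}\sum_iP_i\tanh(K\bar z_i).
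\]
We have $N\dv f^{(0)}=2-2\|P\bar z\|^2\ge2\|\bar z-P\bar z\|^2$. Averaging over the sign of $\xi_j$ gives, at $z=\xi$,
\[
E\dv f^{(0)}\ge2(1-P_{jj})E(\bar z_j^2/N).
\]
Direct differentiation gives
\[
N\dv f^{(1)}=\sum_i\Big[KP_{ii}\operatorname{sech}^2(K\bar z_i)-(P\bar z)_i\big\{K\bar z_i\operatorname{sech}^2(K\bar z_i)+\tanh(K\bar z_i)\big\}\Big].
\]
Each expression in braces has absolute value at most $2$, $|(P\bar z)_i|\le1$, and $\operatorname{sech}^2x\ge1-x^2$. Hence $N\dv f^{(1)}\ge1-JK^2\bar z_j^2$. Part 2 now holds for $f_a=f^{(0)}+\kappa f^{(1)}$, where
\[
\kappa=2\min\{1-P_{ii}:P_{ii}<1\}/(JK^2).
\]

\textit{Case $\dim U=1$.} Here $d\ge3$ implies $|\I|\ge3$, and $|\I\setminus S|\ge2$ for every allowed $S$. A vector spanning $U$ has no zero entry. A diagonal change of coordinates preserves divergences and the class of laws of $\xi$, and changes $N$ by bounded factors. We may therefore assume that $U$ is spanned by $\mathbf1=(1,\dots,1)^T$.

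Let $t$ be the midrange and $s$ the half-range of the entries of $z$. Choose $K$ with $\log(K/5)\ge1201$, and set
\[
V=a^2+t^2+K^2s^2,\qquad f_a=\mathbf1\,t/V .
\]
The ratio $V/N$ is bounded above and below by positive constants. Along $\mathbf1$, the derivatives of $t$ and $s$ are $1$ and $0$, so $\dv f_a=1/V-2t^2/V^2$. Let
\[
\mathcal A=\{4t^2>V\}=\{3t^2>a^2+K^2s^2\}.
\]
The divergence is at least $1/(2V)$ outside $\mathcal A$, and at least $-1/V$ on $\mathcal A$. It suffices to prove, at $z=\xi$, that
\begin{equation}\tag{B.1}\label{cone}
E(1/V;\mathcal A)\le\tfrac16E(1/V),
\end{equation}
for then $E\dv f_a\ge\frac14E(1/V)$.

Choose distinct $i,j\notin S$. We may assume that $\xi_i$ and $\xi_j$ have positive variances, since the last inequality extends to zero variances by continuity. Condition on all other coordinates, and let $T$ be the value of one of them. If the resulting plane misses $\mathcal A$, the conditional version of \eqref{cone} is trivial. Otherwise, at each point of $\mathcal A$ in this plane,
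\[
|T-t|\le s<\sqrt3\,|t|/K\le|t|/4 .
\]
So $T\ne0$, and by the symmetry $z\mapsto-z$ we may take $T>0$. At such a point $4T/5<t<4T/3$ and $a^2<6T^2$. Moreover, every coordinate, including the conditioned ones, is within $2s<h_0:=5T/K$ of $T$.

The density of $(\xi_i,\xi_j)$ decreases in the absolute value of each argument. Let $p_*$ be its value at $(T-h_0,T-h_0)$. On the section of $\mathcal A$, the density is at most $p_*$ and $1/V\le2/T^2$. The conditional value of $E(1/V;\mathcal A)$ is thus at most
\[
p_*(2h_0)^2\cdot2/T^2=200\,p_*/K^2 .
\]
On the square $[0,T-h_0]^2$, the density is at least $p_*$. There put $h=T-\min(z_i,z_j)\in[h_0,T]$. The smallest coordinate is $T-h$ and the largest is at most $T+h_0$, so $0\le t\le T$ and $s\le h$. Since $Kh\ge5T$, we get $V\le7T^2+K^2h^2\le2K^2h^2$. The conditional value of $E(1/V)$ is thus at least
\[
p_*\int_{h_0}^T\frac{2(h-h_0)}{2K^2h^2}\,dh\ \ge\ \frac{p_*}{K^2}\{\log(K/5)-1\}\ \ge\ \frac{1200\,p_*}{K^2}.
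\]
This proves \eqref{cone}.
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bhattacharya, C. G. (1980). Estimation of a common mean and recovery of interblock information. \textit{Ann. Statist.} 8, 205--211.
\item Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \textit{Ann. Statist.} 9, 1301--1309.
\item Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. \textit{Ann. Math. Statist.} 22, 22--42.
\item Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \textit{Ann. Math. Statist.} 42, 855--903.
\item Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. \textit{Ann. Statist.} 18, 471--493.
\item Brown, L. D. and Cohen, A. (1974). Point and confidence estimation of a common mean and recovery of interblock information. \textit{Ann. Statist.} 2, 963--976.
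\item Chen, A., Owen, A. B. and Shi, M. (2015). Data enriched linear regression. \textit{Electron. J. Stat.} 9, 1078--1112.
\item Cook, R. D., Holschuh, N. and Weisberg, S. (1982). A note on an alternative outlier model. \textit{J. R. Stat. Soc. B} 44, 370--376.
\item Green, E. J. and Strawderman, W. E. (1991). A James--Stein type estimator for combining unbiased and possibly biased estimators. \textit{J. Amer. Statist. Assoc.} 86, 1001--1006.
\item \textit{Honest Confidence Balls with Auxiliary Data} (2026). arXiv:2612.13856.
\item Huber, P. J. (1964). Robust estimation of a location parameter. \textit{Ann. Math. Statist.} 35, 73--101.
\item Insolia, L., Chiaromonte, F., Li, R. and Riani, M. (2021). Doubly robust feature selection with mean and variance outlier detection and oracle properties. arXiv:2106.11941.
\item Kubokawa, T. (1987). Admissible minimax estimation of a common mean of two normal populations. \textit{Ann. Statist.} 15, 1245--1256.
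\item Oberst, M., D'Amour, A., Chen, M., Wang, Y., Sontag, D. and Yadlowsky, S. (2022). Understanding the risks and rewards of combining unbiased and possibly biased estimators, with applications to causal inference. arXiv:2205.10467.
\item Rieder, H. (1994). \textit{Robust Asymptotic Statistics}. Springer.
\item Spiess, J. (2017). Unbiased shrinkage estimation. arXiv:1708.06436.
\item Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. \textit{Proc. Third Berkeley Symp.} 1, 197--206.
\item Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \textit{Ann. Statist.} 9, 1135--1151.
\item Thompson, R. (1985). A note on restricted maximum likelihood estimation with an alternative outlier model. \textit{J. R. Stat. Soc. B} 47, 53--55.
\end{list}
\end{document}
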